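\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Coordinate descent on smooth approximations:\\ a short proof of the rates under growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chorobura and Necoara proved that a $q$-growth condition passes from a nonsmooth convex function to its Moreau envelope, its Forward-Backward envelope and its Nesterov smoothing, and deduced improved rates for random coordinate descent. We give a short proof of this result, with the same or better constants and with no case distinctions. Growth is transferred by one triangle inequality and one Cauchy--Schwarz inequality, for all the smoothings and all $q\in[1,2]$ at once. The rates then follow from the contraction of one potential, which also absorbs the smoothing error. The argument needs no boundedness assumption, and it covers the Douglas-Rachford envelope, which they left open.
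\end{abstract}

\noindent\textbf{Keywords:} smoothing, envelope functions, growth condition, random coordinate descent, linear convergence.

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{eq:prob}
F^*=\min_{x\in\R^n}F(x),
\end{equation}
where $F$ is proper, closed and convex, and the solution set $X^*$ is nonempty. When $F$ is neither smooth nor separable, coordinate descent may stall at a nonoptimal point. One remedy is to run the method on a smooth approximation $F_\gamma$ of $F$. The main result of Chorobura and Necoara \cite{CN} is that this remedy preserves the benefit of a growth condition:
\begin{quote}
\emph{If $F-F^*$ grows at least like $\dist(\cdot,X^*)^q$, with $q\in[1,2]$, then $F_\gamma$ inherits a growth condition. Consequently, random coordinate descent on $F_\gamma$ solves \eqref{eq:prob} to expected accuracy $\epsilon$ in $\mathcal O(\ln\frac1\epsilon)$ iterations for the Moreau and Forward-Backward envelopes, and in $\mathcal O(\frac1\epsilon\ln\frac1\epsilon)$ iterations for Nesterov's smoothing.}
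\end{quote}
Its quantitative form consists of Theorems 1 and 2 (inheritance) and Theorems 7 and 8 (rate) of \cite{CN}. This is the result that we reprove, explicit constants included.

\medskip
\noindent\textit{Previous work:} In \cite{CN}, an envelope is bounded from below by an auxiliary minimization problem, which is analyzed through its optimality conditions in three cases. A similar computation for the Moreau envelope appears in \cite{PI}. Another route goes through the Kurdyka--{\L}ojasiewicz exponent \cite{LP,YLP} or through local error bounds \cite{WLH}, and leads to local statements. Quadratic growth of the Forward-Backward envelope of a convex problem is treated in \cite{TAP}, by means of the residual error bound of \cite{DL}. Estimating the distance to the solution set by a triangle inequality through the proximal point, as we shall do, is a familiar device in this literature \cite{DL,WLH}.

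For coordinate descent, the potential ``function gap plus squared distance'' goes back to Nesterov \cite{N12} and Lu and Xiao \cite{LX}; see \cite{TB} for potentials with weights. A short proof of linear convergence under exact quadratic growth is given in \cite[Theorem 4]{NF}. To reach $q<2$, the proof in \cite{CN} separates three regimes, according to the exponent and the size of the gap. For Nesterov's smoothing it also restricts growth to a nonconvex set, and discusses separately the iterates that have left this set. Growth up to an additive error, which we use instead, is the approximate sharpness studied for restart schemes in \cite{ACN}.

\medskip
\noindent\textit{Contributions.} Our proof is organized around the single inequality
\begin{equation}\label{eq:key}
r(x)\le K\,\bigl(g(x)+\delta\bigr),
\end{equation}
where $g=F_\gamma-F^*$, $r$ is half a squared distance to the solutions, and $\delta$ is the smoothing error.

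(i) We obtain \eqref{eq:key} in one display, for all four smoothings and all exponents (Theorem \ref{th:growth}). A constant describing the growth of $F$ and a constant describing the smoothing simply add up. No auxiliary problem, subgradient or convexity is involved.

(ii) We deduce the rates from \eqref{eq:key} by one contraction (Theorem \ref{th:contr}). With unit weight and $\delta=0$ this step is the known argument of \cite{LX,NF}. The point is that nothing more is needed. The case $q<2$ reduces to it in one line, without loss in the constant of \cite{CN} (Theorem \ref{th:main}), and the case $\delta>0$ only requires weighting and shifting the potential.

(iii) The same inequality gives the rates of the restarted accelerated method. It also settles the Douglas-Rachford case, raised as a question after Corollary 1 of \cite{CN}. The resulting bounds are collected in Table \ref{tab}.

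\medskip
From the literature we take only the descent lemma and the standard definitions, convexity and smoothness of the four approximations. Two statements of \cite{CN} need a small correction, concerning a factor $\frac12$ and the norm of a projection; the appendix shows that both corrections are necessary. We do not revisit the sublinear rates that \cite{CN} derives by quoting \cite{N12,NS}, nor its independent section on relative smoothness.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Method & ME, FB, DR & NS & Result\\ \hline
Coordinate descent & $\ln\frac1\epsilon$ & $\frac1\epsilon\ln\frac1\epsilon$ & Thm \ref{th:orig}\\ \hline
Restart, growth constant known & $\ln\frac1\epsilon$ & $\frac1{\sqrt\epsilon}\ln\frac1\epsilon$ & Thm \ref{th:restart}\\ \hline
Restart, growth constant unknown & $\ln\frac1\epsilon\,\ln\ln\frac1\epsilon$ & $\frac1{\sqrt\epsilon}\ln\frac1\epsilon\,\ln\ln\frac1\epsilon$ & Thm \ref{th:restart}\\ \hline
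\end{tabular}
\caption{Order of the number of iterations under $q$-growth, for the Moreau (ME), Forward-Backward (FB) and Douglas-Rachford (DR) envelopes and for Nesterov's smoothing (NS).}
\label{tab}
\end{table}

\noindent\textit{Content.} Section \ref{sec:smooth} describes the approximations. The proof of the main result occupies Sections \ref{sec:growth} and \ref{sec:cd}. Section \ref{sec:restart} adds the restarted method.

\subsection{Preliminaries}

The columns of the $n\times n$ identity matrix are partitioned into $N$ blocks $U_1,\dots,U_N$, and $x^{(i)}=U_i^Tx$. The symbols $\|\cdot\|$ and $\dist$ refer to the Euclidean norm. A differentiable function $\varphi$ has a block Lipschitz gradient, with constants $L_i>0$, if $\|U_i^T(\nabla\varphi(x+U_ih)-\nabla\varphi(x))\|\le L_i\|h\|$ for all $x$, $h$ and $i$. Integration along a segment then gives the descent lemma
\begin{equation}\label{eq:desc}
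\varphi(x+U_ih)\le\varphi(x)+\langle U_i^T\nabla\varphi(x),h\rangle+\tfrac{L_i}{2}\|h\|^2 .
\end{equation}
Below, $L_i$ are always the constants of $F_\gamma$. We set $L_{\max}=\max_iL_i$ and $\|x\|_L^2=\sum_iL_i\|x^{(i)}\|^2$; this norm is written $\|\cdot\|_1$ in \cite{CN}. A starting point $x_0$ is fixed, and $\cL=\{x:F_\gamma(x)\le F_\gamma(x_0)\}$.

\section{Smooth approximations}\label{sec:smooth}

Conditions A.1 and A.2 below come from the framework of \cite{CN}. Condition A.3 keeps a quadratic term which that framework discards.

\begin{assumption}\label{as:smooth}
We are given $\gamma>0$, a function $F_\gamma:\R^n\to\R$, a map $\cB:\R^n\to\R^n$, a homeomorphism $\cC$ of $\R^n$, and constants $D,\tau\ge0$ and $\ell>0$, such that:
\begin{itemize}
\item[A.1] $F_\gamma$ is convex and has a block Lipschitz gradient, with constants $L_i$.
\item[A.2] $F(\cB x)-\gamma D\le F_\gamma(x)\le F(\cC x)$ for all $x$.
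\item[A.3] $\|\cB x-\cC x\|^2\le2\tau\bigl(F_\gamma(x)+\gamma D-F(\cB x)\bigr)$ for all $x$, and $\cC^{-1}$ is $\ell$-Lipschitz.
\end{itemize}
\end{assumption}

\noindent The quantities in \eqref{eq:key} are defined by
\[
Z=\cC^{-1}(X^*),\qquad g(x)=F_\gamma(x)-F^*,\qquad r(x)=\min_{z\in Z}\tfrac12\|x-z\|_L^2 .
\]
The set $Z$ is nonempty and closed, and A.2 gives
\begin{equation}\label{eq:sand}
g\le0\ \text{ on }Z,\qquad 0\le F(\cB x)-F^*\le g(x)+\gamma D\ \text{ for all }x .
\end{equation}
In particular $\inf F_\gamma\le F^*$, with equality if $D=0$. We now check Assumption \ref{as:smooth} in the four examples. In all but the third, $\cC$ is the identity, so that $\ell=1$ and $Z=X^*$.

\subsection{Moreau envelope}
Here $F_\gamma(x)=\min_u\{F(u)+\frac1{2\gamma}\|u-x\|^2\}$, and $\cB x=\prox_{\gamma F}(x)$ is the minimizer. Evaluating at $u=x$ and at $u=\cB x$ gives A.2 and A.3, with $D=0$ and $\tau=\gamma$. Condition A.1 holds with $L_i=1/\gamma$ \cite{RW}.

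\subsection{Forward-Backward envelope}
Let $F=f+\psi$, where $\nabla f$ is $L_f$-Lipschitz, $\psi$ is proper, closed and convex, and $\gamma L_f<1$. Then
\[
F_\gamma(x)=\min_u\Bigl\{f(x)+\langle\nabla f(x),u-x\rangle+\tfrac1{2\gamma}\|u-x\|^2+\psi(u)\Bigr\},
\]
and $\cB x$ is again the minimizer. The descent lemma for $f$ at $u=\cB x$, and the choice $u=x$, give
\[
F(\cB x)+\tfrac{1-\gamma L_f}{2\gamma}\|\cB x-x\|^2\le F_\gamma(x)\le F(x).
\]
So A.2 and A.3 hold with $D=0$ and $\tau=\gamma/(1-\gamma L_f)$, even if $f$ is not convex. Condition A.1 holds when $f$ is a convex quadratic \cite{GF}.

\subsection{Douglas-Rachford envelope}
In the same setting, this envelope is the Forward-Backward envelope composed with $\cC=\prox_{\gamma f}=(I+\gamma\nabla f)^{-1}$ \cite{PSB}. We compose the previous map $\cB$ with $\cC$ as well. Then A.2 and A.3 hold with the same $D$ and $\tau$, and with $\ell=1+\gamma L_f$. Condition A.1 holds when $f$ is a convex quadratic \cite{GF,PSB}.

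\subsection{Nesterov's smoothing}
Let $F(x)=f(x)+\max_{u\in Q}\{\langle Gx,u\rangle-\phi(u)\}$, where $G$ is a matrix, $f$ is convex with a block Lipschitz gradient, $Q$ is compact and convex, and $\phi$ is continuous and convex. One obtains $F_\gamma$ by replacing $\phi$ with $\phi+\gamma\omega$, where $\omega\ge0$ is continuous and strongly convex on $Q$. Clearly $F_\gamma\le F\le F_\gamma+\gamma D$ for $D=\max_Q\omega$. So A.2 and A.3 hold with $\cB$ the identity and $\tau=0$. Condition A.1 holds with $L_i=\mathcal O(1/\gamma)$ as $\gamma\to0$ \cite{N05,NS}.

\section{Inheritance of $q$-growth}\label{sec:growth}

\begin{assumption}\label{as:growth}
There are $\kappa>0$ and $q\in[1,2]$ such that
\[
F(u)-F^*\ge\frac\kappa q\dist(u,X^*)^q\qquad\text{whenever }F(u)\le F_\gamma(x_0)+\gamma D .
\]
\end{assumption}

\noindent In \cite{CN} this is required on the larger set $\{F\le F(x_0)+\gamma D\}$. By A.2, the assumption applies to $u=\cB x$ for every $x\in\cL$. Fix $R>0$ such that
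\begin{equation}\label{eq:R}
\dist(\cB x,X^*)\le R\quad\text{for all }x\in\cL,\qquad\text{and put}\quad\sigma=\frac{qR^{2-q}}{2\kappa}.
\end{equation}
This is not an extra hypothesis: by \eqref{eq:sand}, any $R$ with $R^q\ge q(g(x_0)+\gamma D)/\kappa$ will do. We write $\bar x$ for a Euclidean projection of $x$ onto $Z$.

\begin{theorem}\label{th:growth}
Let A.2, A.3 and Assumption \ref{as:growth} hold; $F$ need not be convex. Then, for all $x\in\cL$,
\begin{equation}\label{eq:K}
r(x)\le\tfrac12\|x-\bar x\|_L^2\le K\bigl(g(x)+\gamma D\bigr),\qquad\text{where }K=L_{\max}\,\ell^2(\sigma+\tau).
\end{equation}
\end{theorem}

\begin{proof}
The point $u=\cB x$ satisfies $\dist(u,X^*)^2\le R^{2-q}\dist(u,X^*)^q\le2\sigma(F(u)-F^*)$. By the triangle inequality, A.3 and the Cauchy--Schwarz inequality,
\begin{align*}
\ell^{-1}\|x-\bar x\|\le\dist(\cC x,X^*)&\le\dist(u,X^*)+\|u-\cC x\|\\
&\le\sqrt{2\sigma\bigl(F(u)-F^*\bigr)}+\sqrt{2\tau\bigl(F_\gamma(x)+\gamma D-F(u)\bigr)}\\
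&\le\sqrt{2(\sigma+\tau)\bigl(g(x)+\gamma D\bigr)} .
\end{align*}
Now square, and use $\|\cdot\|_L^2\le L_{\max}\|\cdot\|^2$.
\end{proof}

\noindent For the Douglas-Rachford envelope, \eqref{eq:K} says that $F_\gamma$ grows quadratically away from its set of minimizers $Z=(I+\gamma\nabla f)(X^*)$. For the other three smoothings, we read off the constants of Theorems 1 and 2 in \cite{CN}.

\begin{corollary}\label{cor:CN}
Let Assumption \ref{as:growth} hold and let $x\in\cL$. If $q<2$, let $R>0$ be a bound for $\dist(\cdot,X^*)$ on $\cL$. Put $s=R^{2-q}/\kappa$, so that $s=1/\kappa$ if $q=2$.

\noindent(i) For the Moreau and Forward-Backward envelopes, $g(x)\ge\frac{\hat\kappa}2\|x-\bar x\|_L^2$, where
\[
\hat\kappa=\frac1{L_{\max}(\tau+s)}\ \text{ if }q=2,\qquad
\hat\kappa=\frac{\tau}{L_{\max}(\tau+s)^2}\ \text{ if }q<2 .
\]
(ii) For Nesterov's smoothing, $g(x)+\gamma D\ge\frac\kappa qL_{\max}^{-q/2}\|x-\bar x\|_L^q$. If $g(x)\ge\gamma D$, then also
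\[
g(x)\ge\frac{\kappa\|x-\bar x\|_L^q}{2qL_{\max}^{q/2}}\qquad\text{and}\qquad
g(x)\ge\frac{\kappa\|x-\bar x\|_L^2}{2qL_{\max}R^{2-q}} .
\]
In each conclusion, $g(x)$ may be replaced by $F_\gamma(x)-\inf F_\gamma\ge g(x)$.
\end{corollary}

\begin{proof}
In (i) we have $F_\gamma\circ\cB\le F\circ\cB\le F_\gamma$, and in (ii) $\cB$ is the identity. So $\cB(\cL)\subseteq\cL$, and \eqref{eq:R} holds with $\sigma=qs/2\le s$. Part (i) is then \eqref{eq:K}, because $1/K\ge1/(L_{\max}(\tau+s))\ge\hat\kappa$. The first bound in (ii) is Assumption \ref{as:growth} combined with \eqref{eq:sand}. The other two follow from it and from \eqref{eq:K}, because $g(x)+\gamma D\le2g(x)$.
\end{proof}

\noindent Substituting the values of $\tau$ turns $\hat\kappa$ into formulas (27) and (28) of \cite{CN}. For $q<2$, our constant $1/K$ is larger by a factor of at least $1+s/\tau$.

\section{Coordinate descent methods}

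Both methods use the block steps $h_i(y)=L_i^{-1}U_iU_i^T\nabla F_\gamma(y)$. The indices $i_0,i_1,\dots$ are independent and uniform on $\{1,\dots,N\}$. Each iterate takes finitely many values, so all expectations are finite sums.

\subsection{Coordinate descent under $q$-growth}\label{sec:cd}

\begin{center}
\fbox{\parbox{0.8\textwidth}{\textbf{Algorithm 1} \cite{N12}.
Starting from $x_0$, set $x_{k+1}=x_k-h_{i_k}(x_k)$ for $k\ge0$.}}
\end{center}

\noindent By \eqref{eq:desc}, and by expanding a square, we have for all $y,v,z\in\R^n$ and $t\in\R$
\begin{align}
g(y-h_i(y))&\le g(y)-\tfrac12\|h_i(y)\|_L^2,\label{eq:a}\\
\tfrac12\|v-th_i(y)-z\|_L^2&=\tfrac12\|v-z\|_L^2+t\bigl\langle U_i^T\nabla g(y),(z-v)^{(i)}\bigr\rangle+\tfrac{t^2}2\|h_i(y)\|_L^2.\label{eq:b}
\end{align}
By \eqref{eq:a}, the iterates of Algorithm 1 stay in $\cL$.

\begin{theorem}\label{th:contr}
Let A.1 and A.2 hold, and let $K>0$, $\delta\ge0$ and $w\ge1$. Suppose that \eqref{eq:key} holds at $x_0,\dots,x_{k-1}$ in every run of Algorithm 1. Then $V=wg+r-K\delta$ satisfies
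\[
\E\,V(x_k)\le\Bigl(1-\frac1{N(w+K)}\Bigr)^kV(x_0).
\]
\end{theorem}

\begin{proof}
Fix $j<k$, condition on $x_j$, and let $z\in Z$ attain $r(x_j)$. Add $w$ times \eqref{eq:a} to \eqref{eq:b}, with $y=v=x_j$ and $t=1$. The terms in $\|h_i\|_L^2$ have a nonpositive sum, and $r(x_{j+1})\le\frac12\|x_{j+1}-z\|_L^2$. Averaging over $i$, we get
\[
\E[V(x_{j+1})\mid x_j]-V(x_j)\le\frac{\langle\nabla g(x_j),z-x_j\rangle}N\le-\frac{g(x_j)}N\le-\frac{V(x_j)}{N(w+K)} .
\]
The second inequality uses convexity and $g(z)\le0$. The third is \eqref{eq:key}, which reads $V\le(w+K)g$. Take expectations and iterate; the signs of $V$ and $g$ play no role.
\end{proof}

The next statement is Theorems 7 and 8 of \cite{CN}. It concerns an abstract approximation whose growth is assumed, so A.3 is not required.

\begin{theorem}\label{th:main}
Let A.1 and A.2 hold, with $\cC$ the identity. Let $\bar\kappa,\Delta_0>0$ and $\bar q\in[1,2]$ be constants such that $g(x_j)\ge\bar\kappa\,r(x_j)^{\bar q/2}$ and $r(x_j)\le\Delta_0$ at all iterates of Algorithm 1. Put
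\[
C_1=1-\frac{\min\bigl\{\bar\kappa,\ \bar\kappa^{2/\bar q},\ \bar\kappa\Delta_0^{(\bar q-2)/2}\bigr\}}{N(1+\bar\kappa)} .
\]
Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
\E\bigl[r(x_k)+F(\cB x_k)-F^*\bigr]-\gamma D\le\E\bigl[r(x_k)+g(x_k)\bigr]\le C_1^k\bigl(r(x_0)+g(x_0)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:sand}. Let $M=\Delta_0^{1-\bar q/2}$. At the iterates we have $r\le Mr^{\bar q/2}\le(M/\bar\kappa)g$, so Theorem \ref{th:contr} applies with $K=M/\bar\kappa$, $\delta=0$ and $w=1$. Here $V(x_0)\ge0$, and the contraction factor is at most $C_1$ because
\[
\frac1{1+K}=\frac{\bar\kappa}{\bar\kappa+M}\ge\frac{\bar\kappa}{(1+\bar\kappa)\max\{1,M\}} .\qedhere
\]
\end{proof}

\noindent The growth hypothesis here is Assumption 3 of \cite{CN}, imposed at the iterates, which is where it is used there. The choice made in \cite{CN} is $\Delta_0=g(x_0)+\sup_jr(x_j)$. We take this supremum over all runs, so that $C_1$ is a constant; it is finite, since $r(x_j)\le(g(x_0)/\bar\kappa)^{2/\bar q}$.

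Finally, we combine Theorems \ref{th:growth} and \ref{th:contr} to go directly from the growth of $F$ to a rate for \eqref{eq:prob}.

\begin{theorem}\label{th:orig}
Let Assumptions \ref{as:smooth} and \ref{as:growth} hold, and let $K$ be as in \eqref{eq:K}. If $D=0$, then \eqref{eq:main} holds with $1-\frac1{N(1+K)}$ in place of $C_1$. For every $D\ge0$,
\[
\E\,F(\cB x_k)-F^*\le2\Bigl(1-\frac1{N(1+2K)}\Bigr)^k\bigl(g(x_0)+\gamma D\bigr)+2\gamma D .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:growth}, Theorem \ref{th:contr} applies with $\delta=\gamma D$. For the first claim take $w=1$. For the second take $w=1+K$, and note that \eqref{eq:sand} and \eqref{eq:key} give
\[
F(\cB x_k)-F^*\le g(x_k)+\delta\le\frac{V(x_k)}w+2\delta,\qquad
\frac{V(x_0)}w\le\frac{w+K}w\,g(x_0)\le2\bigl(g(x_0)+\delta\bigr).\qedhere
\]
\end{proof}

\noindent For the three envelopes, $D=0$ and $\gamma$ is fixed, so $\mathcal O(\ln\frac1\epsilon)$ iterations suffice. For Nesterov's smoothing, take $\gamma=\epsilon/(4D)$ with $\epsilon\le1$, and keep $\kappa$ fixed, as in \cite{CN}. Since $g(x_0)+\gamma D\le F(x_0)-F^*+1$, we can choose $R$ independently of $\epsilon$. Hence $K=L_{\max}\sigma=\mathcal O(1/\epsilon)$, and $\mathcal O(\frac1\epsilon\ln\frac1\epsilon)$ iterations suffice. This completes the proof of the main result.

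\subsection{Restarted accelerated coordinate descent under $q$-growth}\label{sec:restart}

Inequality \eqref{eq:key} also yields the last two rows of Table \ref{tab}. We use the method of \cite{NS}, with uniform sampling and strong convexity parameter zero, and restart it as in \cite{FQ}.

\begin{center}
\fbox{\parbox{0.93\textwidth}{%
\textbf{Algorithm 2.} Set $v_0=x_0$ and $A_0=0$. For $k\ge0$, let $a_k>0$ solve $N^2a_k^2=A_k+a_k$, put $A_{k+1}=A_k+a_k$, and set
\[
y_k=\frac{A_kx_k+a_kv_k}{A_{k+1}},\qquad x_{k+1}=y_k-h_{i_k}(y_k),\qquad v_{k+1}=v_k-Na_kh_{i_k}(y_k).
\]
\textbf{Algorithm 3.} Fix periods $m_0,m_1,\dots$ and set $\tilde x_0=x_0$. For $j\ge0$, run $m_j$ steps of Algorithm 2 from $\tilde x_j$. Let $\tilde x_{j+1}$ be the output if this does not increase $F_\gamma$, and let $\tilde x_{j+1}=\tilde x_j$ otherwise.}}
\end{center}

\noindent The following estimate is due to \cite{NS}. We include the proof because the points of $Z$ need not minimize $F_\gamma$.

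\begin{lemma}\label{le:acc}
Under A.1 and A.2, Algorithm 2 satisfies $\E\,g(x_k)\le4N^2r(x_0)/k^2$ for every starting point and every $k\ge1$.
\end{lemma}

\begin{proof}
Let $z\in Z$ attain $r(x_0)$. Since $a_k(z-v_k)=A_k(x_k-y_k)+a_k(z-y_k)$ and $g(z)\le0$, convexity gives
\[
a_k\langle\nabla g(y_k),z-v_k\rangle\le A_kg(x_k)-A_{k+1}g(y_k).
\]
Add $A_{k+1}$ times \eqref{eq:a} to \eqref{eq:b}, with $y=y_k$, $v=v_k$ and $t=Na_k=\sqrt{A_{k+1}}$, and average over $i$. Together with the last display, this shows that $\E[A_kg(x_k)+\frac12\|v_k-z\|_L^2]$ is nonincreasing. Thus $A_k\E\,g(x_k)\le r(x_0)$. Finally, $\sqrt{A_{k+1}}-\sqrt{A_k}\ge a_k/(2\sqrt{A_{k+1}})=1/(2N)$, so $A_k\ge k^2/(4N^2)$.
\end{proof}

\begin{theorem}\label{th:restart}
Let A.1 and A.2 hold, and let \eqref{eq:key} hold on $\cL$ with $K>0$ and $\delta\ge0$. Let $\alpha\in(0,1)$ and $m=\lceil2N\sqrt{K/\alpha}\,\rceil$. If $p$ of the periods $m_0,\dots,m_{j-1}$ are at least $m$, then
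\[
\E\,F(\cB\tilde x_j)-F^*-\gamma D\le\E\,g(\tilde x_j)\le\alpha^pg(x_0)+\frac{\alpha\delta}{1-\alpha}.
\]
\end{theorem}

\begin{proof}
The restart points lie in $\cL$, and $e_j=\E\,g(\tilde x_j)-\alpha\delta/(1-\alpha)$ is nonincreasing. If $m_j\ge m$, then Lemma \ref{le:acc} and \eqref{eq:key} give $\E\,g(\tilde x_{j+1})\le\alpha(\E\,g(\tilde x_j)+\delta)$, that is, $e_{j+1}\le\alpha e_j$. By induction $e_j\le\alpha^pe_0\le\alpha^pg(x_0)$. The first inequality is \eqref{eq:sand}.
\end{proof}

\noindent If $\cC$ is the identity and $g\ge\bar\kappa r^{\bar q/2}$ on $\cL$, we may take $\delta=0$ and $K=\bar\kappa^{-2/\bar q}(F(x_0)-F^*)^{2/\bar q-1}$. This gives the period and the bound of \cite[Corollary 2]{CN}. For Table \ref{tab}, take $K$ from \eqref{eq:K}, $\alpha=\frac12$ and $\delta=\gamma D\le\epsilon/4$. Then $p=\mathcal O(\ln\frac1\epsilon)$ long periods suffice, and $m$ is $\mathcal O(1)$ for the envelopes and $\mathcal O(\epsilon^{-1/2})$ for Nesterov's smoothing.

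(i) If $K$ is known, constant periods $m$ cost $mp$ iterations.

(ii) Otherwise, use the schedule of \cite{FQ}: for $0\le i<J$, exactly $2^{J-1-i}$ of the first $2^J-1$ periods equal $2^im_0$. Choose $m_0=\lceil N\sqrt{L_{\max}}\,\rceil$. By \eqref{eq:K}, the least integer $b\ge0$ with $2^bm_0\ge m$ is bounded independently of $\epsilon$. For $J=b+\lceil\log_2(p+1)\rceil$, there are $2^{J-b}-1\ge p$ long periods among the first $2^J-1$. The total cost is $J2^{J-1}m_0=\mathcal O(m_0\ln\frac1\epsilon\,\ln\ln\frac1\epsilon)$.

\section{Conclusions}

The rates of \cite{CN} under growth rest on inequality \eqref{eq:key} alone. It holds for the four smoothings because the value $F(\cB x)$ cancels between the growth condition and A.3, and it says exactly that the potential of coordinate descent is at most a multiple of the gap $g$. To treat another smoothing, it is enough to check Assumption \ref{as:smooth}.

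\appendix
\section{The form of the distance term in Theorem \ref{th:main}}

Theorem 8 of \cite{CN} is printed with $2r$ in place of $r$ on both sides, although it is deduced from Theorem 7, which has $r$. Moreover, \cite{CN} does not specify the norm of the projection in these two theorems, and its proof needs the projection in $\|\cdot\|_L$. We show that \eqref{eq:main} fails under either alternative reading. In both examples $F_\gamma=F$ is a convex quadratic, $\cB$ and $\cC$ are the identity, and $D=0$. Growth therefore holds everywhere with $\bar q=2$ and some $\bar\kappa>0$, for either projection, and $C_1<1$.

\medskip
\noindent\textit{The factor $\frac12$.} Let $n=N=9$, $F(x)=\frac14\|x\|^2+\frac14(\sum_ix^{(i)})^2$, $L_i=1$ and $x_0=(1,\dots,1)$. The first step changes one coordinate to $-4$. So $2r+g=\|x\|^2+F(x)$ increases from $63/2$ to $34$.

\medskip
\noindent\textit{The projection.} Let $n=N=3$ and $F(x)=\frac12(x^{(1)}-x^{(2)}+x^{(3)})^2+\frac12(x^{(3)})^2$, with the admissible constants $(L_1,L_2,L_3)=(1,49,2)$. Here $X^*=\R(1,1,0)$. Put $\Phi(x)=\frac12\|x-\bar x\|_L^2+F(x)\ge0$, with $\bar x$ the Euclidean projection. At $x_0=(0,0,1)$ we have $\Phi(x_0)=2$. With probability $\frac13$ the next point is $x_1=(-1,0,1)$, where $x_1-\bar x_1=(-\frac12,\frac12,1)$ and $\Phi(x_1)\ge29/4$. Hence $\E\,\Phi(x_1)\ge29/12>\Phi(x_0)$.

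\medskip
\noindent The bounds on function values alone follow from Theorem \ref{th:main} under each of these readings, because $r(x)\le\frac12\|x-\bar x\|_L^2$.

\end{document}
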